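# What Autocorrelations Guarantee: Optimal Function-Specific Concentration for Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of a Markov chain Monte Carlo (MCMC) average is usually judged from the autocorrelations of the function being averaged. These determine the variance of the estimate, and we ask what they determine about its tails. For bounded functions of stationary reversible chains, we find the best possible error guarantee under a given autocovariance envelope. The answer is an explicit formula, correct up to universal constants for every completely monotone envelope, every sample size and every failure probability $\alpha\le 1/16$. The empirical mean attains it, and no estimator based on one trajectory does better. In particular, under a function-specific spectral gap $\gamma_f\le 1/2$, the sample complexity at accuracy $\epsilon$ has order
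$$
\frac{\log(1/\alpha)}{\gamma_f\,\epsilon^2}\Big(1+\frac{\log(1/\alpha)}{\log(1/\epsilon)}\Big).
$$
A function-specific gap therefore does not imply a Hoeffding inequality. We also show that the factor $\log(1/\pi_{\min})$ in the spectral Hoeffding bound of Rabinovich, Ramdas, Jordan and Wainwright, which they suspected to be an artifact, cannot be removed.

## 1 Introduction

An MCMC run is often used to estimate a single expectation, and one function of a chain can behave much better than the chain as a whole. Rabinovich, Ramdas, Jordan and Wainwright [20] built a concentration theory on this observation. One of their main objects is the $f$-spectral gap $\gamma_f$, obtained by discarding all eigenvectors orthogonal to the function $f$. For small $\epsilon$ and large $N$, their Corollary 1 bounds the probability that an average of $N$ values of $f$ exceeds its mean by $\epsilon$ by
$$
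\exp\Big\{-\frac{\epsilon^2}{8}\cdot\frac{\gamma_fN}{\log\big(2/(\epsilon\sqrt{\pi_{\min}})\big)}\Big\}. \tag{1}
$$
Here $\pi_{\min}$ is the smallest stationary probability. This is a global quantity, and it makes the bound deteriorate on large state spaces. The authors suggest that its presence is an artifact of the analysis. They also point out that $\gamma_f$ is unstable under perturbations of $f$, which leads them to consider the weights that $f$ places on all the eigenvectors.

Those weights, together with the eigenvalues, carry the same information as the autocovariance function of $f$. This suggests a more basic question. *What is the best confidence guarantee that follows from a bound on the autocovariances of one function, with no other quantitative information about the chain?*

Without reversibility, little can be said beyond Chebyshev's inequality. We show that for reversible chains the answer is much stronger, and we determine it up to universal constants.

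### 1.1 Preliminaries

Let $P$ be an irreducible, aperiodic, reversible transition matrix on a finite set $\Omega$, with stationary distribution $\pi$. The chain $(X_t)$ is stationary unless stated otherwise. For $f:\Omega\to[0,1]$, write
$$
\mu=\mathbb E_\pi[f],\qquad \hat\mu_N=\frac1N\sum_{t=1}^Nf(X_t).
$$
Let $h_1=\mathbf 1,h_2,\dots$ be an orthonormal eigenbasis of $P$ in $\ell^2(\pi)$, with eigenvalues $\lambda_j$, and put $w_j=\mathbb E_\pi[fh_j]^2$. The autocovariance function of $f$ is
$$
R_f(n):=\operatorname{Cov}\big(f(X_0),f(X_n)\big)=\sum_{j\ge2}w_j\lambda_j^n .
$$
As in [20], set $\lambda_f=\max\{|\lambda_j|:j\ge2,\ w_j>0\}$ and $\gamma_f=1-\lambda_f$. Thus $\lambda_f\le\lambda$ if and only if $|R_f(n)|\le\lambda^n$ for all $n$.

**Definition 1 (Envelope).** An *envelope* is a sequence $R(n)=\int_{[0,1]}\lambda^n\,\sigma(d\lambda)$, $n\ge0$, where $\sigma$ is a nonzero positive measure of mass at most one. We write $\mathcal M(R)$ for the class of pairs $(P,f)$, on state spaces of any finite size, with $|R_f(n)|\le R(n)$ for all $n\ge0$.

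Geometric, stretched exponential and polynomial decay all have this form. So does the autocovariance of any nonconstant $f$ under a lazy reversible chain.

**Definition 2 (Minimax error).** An *estimator* $\tilde\mu$ is a measurable function of $(X_t,f(X_t))_{t\le N}$. Let $\epsilon^*(R,N,\alpha)$ be the infimum of those $\epsilon$ for which some estimator satisfies $\mathbb P(|\tilde\mu-\mu|>\epsilon)\le\alpha$ throughout $\mathcal M(R)$. The *sample complexity* $N^*(R,\epsilon,\alpha)$ is the least $N$ with $\epsilon^*(R,N,\alpha)\le\epsilon$.

The letter $C$ denotes a universal constant that may change from line to line. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants, and $\log_+x=\max\{0,\log x\}$.

### 1.2 Related work

The autocovariances determine the variance in the central limit theorem for reversible chains [10], and they underlie standard MCMC error estimates [7]. Finite-sample exponential bounds usually assume more. The Hoeffding inequalities of [6, 9, 11, 18] use a spectral gap or mixing time of the whole chain. The bounds of [2, 16] use functional inequalities or strong mixing, which also constrain all bounded functions. The master bound of [20] concerns one function, but requires control of $P^nf$ from every starting state.

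The closest upper bounds come from projective moment inequalities [15, 19, 21], which involve only norms of conditional expectations such as $P^nf-\mu$. Interpolation between $L^2$ and $L^\infty$ turns the inequalities of [19, 21] into $\|\hat\mu_N-\mu\|_p\lesssim p/\sqrt{\gamma_fN}$. Hence $\log^2(1/\alpha)/(\gamma_f\epsilon^2)$ samples suffice, up to a constant. Related arguments convert polynomial or stretched exponential decay of correlations into large deviation bounds for dynamical systems [1, 14]. Our upper bound improves this sample size by a factor of order $\min\{\log(1/\alpha),\log(1/\epsilon)\}$, using reversibility in an essential way.

Sharpness results are known for polynomially mixing chains [4] and for unbounded observables of expanding maps [17]. Our lower bound concerns bounded functions of reversible chains, respects an exact spectral constraint, and applies to every estimator. We know of no earlier matching bounds under an $f$-spectral gap, or under a general envelope. The analogous question for independent data with bounded variance leads to the theory of sub-Gaussian mean estimators [5].

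Several of our tools are standard. They include dyadic telescoping [19], thinning combined with Jensen's inequality [20], forward and backward martingales [13], and the use of a biased path to create a delay, familiar from cutoff counterexamples [12]. The additional ingredients are an approximate log-convexity property of a single trajectory, a decomposition of trajectories by rarity, and a trap whose slow eigenvector is exactly orthogonal to $f$.

### 1.3 Organization of the paper

Section 2 states the upper and lower bounds and specializes them to the $f$-spectral gap and to slower decay. Section 3 describes consequences for confidence intervals and for the choice between one run and several. Section 4 contains the proofs, with one elementary lemma deferred to the appendix. Section 5 discusses limitations and open questions.

## 2 Main results

Chebyshev's inequality gives an error of order $\sqrt{\tau/N}$ with $\tau=\sum_{n<N}R(n)/\alpha$. Our results identify the quantity that should replace this sum.

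### 2.1 Master autocovariance bound

**Definition 3 (Autocorrelation time at level $\alpha$).** For $N\ge1$ and $\alpha\in(0,1]$, let
$$
U=\log_+\frac{R(0)}\alpha,\qquad V=\sum_{n=0}^{N-1}\min\Big\{1,\frac{R(n)}\alpha\Big\},\qquad W=\max_{1\le n\le N}\,n\log_+\frac{R(n)}\alpha .
$$
With $\Psi(y)=y/\log(e+N/y)$ and $\Psi(0)=0$, define
$$
\tau(R,N,\alpha):=U+V+\Psi(W). \tag{2}
$$

**Theorem 1.** *For every envelope $R$, every $(P,f)\in\mathcal M(R)$, and all $N\ge1$ and $\alpha\in(0,1)$,*
$$
\mathbb P\Big[\,|\hat\mu_N-\mu|>C\sqrt{\frac{\tau(R,N,\alpha)}N}\,\Big]\le\alpha .
$$

The proof uses only that $R$ is nonincreasing. It applies unchanged to stationary reversible chains on general state spaces. If the initial distribution has density at most $M$ with respect to $\pi$, a change of measure gives the same conclusion with $\tau(R,N,\alpha/M)$.

The three terms in (2) have different origins. The term $U$ is present even when the values $f(X_t)$ are uncorrelated. The term $V$ is Chebyshev's sum with each summand capped at one, and it accounts for slow behavior that appears in the spectrum of $f$. The term $\Psi(W)$ accounts for slow behavior that cancels out of that spectrum.

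Reversibility cannot be dropped, as a classical construction of pairwise independent variables shows [8]. For an odd prime $q$, consider states $(i,a,b)\in\mathbb Z_q^3$. The counter $i$ advances by one at each step, and $(a,b)$ is redrawn uniformly whenever $i$ returns to zero. Let $f$ be the indicator that $ai+b$ lies in a fixed set of $(q-1)/2$ residues. Then $R_f(n)=0$ for all $n\ge1$. Yet for $N\le q/2$, the first $N$ values coincide with probability at least $1/(2q)$, which has order $1/N$ when $q\asymp N$.

### 2.2 Lower bounds

Theorem 1 is optimal for each envelope separately, even among estimators that know $R$ and $\alpha$.

**Theorem 2.** *For every envelope $R$, every $N\ge1$ and every $\alpha\in(0,1/16]$,*
$$
\epsilon^*(R,N,\alpha)\asymp\min\Big\{1,\sqrt{\frac{\tau(R,N,\alpha)}N}\Big\}.
$$

The construction behind the term $\Psi(W)$ is a rarely visited pair of states on which $f$ changes slowly. Such a trap creates a slow eigenvector. We attach a long biased path to the trap, so that the corresponding left eigenvector has at least half of its mass on the path. A bounded choice of $f$ on the path then cancels the contribution of the trap exactly. A trajectory that remains in the trap never sees this cancellation.

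### 2.3 Concentration bounds from the $f$-spectral gap

Taking a geometric envelope gives the optimal bound in terms of $\gamma_f$ alone.

**Corollary 1.** *For every $(P,f)$, every $N\ge1$ and every $\epsilon\in(0,1)$,*
$$
\mathbb P\big[|\hat\mu_N-\mu|>\epsilon\big]\le C\exp\Big\{-\frac1C\min\Big(\gamma_fN\epsilon^2,\ \sqrt{\gamma_fN\epsilon^2\log(e/\epsilon)}\Big)\Big\}. \tag{3}
$$
*Moreover, let $R(n)=(1-\gamma)^n$ with $0<\gamma\le1/2$. For $\alpha\le1/16$ and $\epsilon$ below a universal constant,*
$$
N^*(R,\epsilon,\alpha)\asymp\frac{\log(1/\alpha)}{\gamma\epsilon^2}\Big(1+\frac{\log(1/\alpha)}{\log(1/\epsilon)}\Big). \tag{4}
$$

At fixed accuracy, the worst-case tail is therefore exponential in $\sqrt{\gamma_fN}$. An exponent linear in $N$ must involve some further property of the chain. The next result shows that (1) has the correct dependence on $\pi_{\min}$, even if a chain-dependent prefactor is allowed.

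**Proposition 1.** *For every $\gamma\in(0,1/2]$ and $M\ge104$, there is a pair $(P,f)$ with $\gamma_f\ge\gamma$ and $\pi_{\min}\ge e^{-M}$ such that*
$$
\mathbb P\Big[\hat\mu_N\ge\mu+\frac18\Big]\ge\exp\Big\{-M-\frac{208\,\gamma N}M\Big\}\qquad\text{for all }N\ge1 .
$$

The upper bound does not depend on exact orthogonality. The following statement is a stationary counterpart of Corollary 2 in [20]. It involves neither $\pi_{\min}$ nor the number or supremum norms of the slow eigenvectors.

**Corollary 2.** *Let $\gamma,\epsilon,\alpha$ be as in (4), and let $\Delta$ be the sum of $w_j$ over all $j\ge2$ with $|\lambda_j|>1-\gamma$. If $N$ is at least $C$ times the right side of (4), then with probability at least $1-\alpha$,*
$$
|\hat\mu_N-\mu|\le\epsilon+C\sqrt{\Delta/\alpha}.
$$

### 2.4 Examples: slower decay

Write $L=\log(1/\alpha)$, and let the implied constants in this subsection depend on $\beta$. For $R(n)=e^{-n^\beta}$ and $N\ge L^{1/\beta}$, we have $V\asymp L^{1/\beta}$ and $W\asymp L^{1+1/\beta}$. For $R(n)=(1+n)^{-\beta}$ and $N\ge\alpha^{-1/\beta}$, we have $U+W\lesssim\alpha^{-1/\beta}\lesssim V$. In both cases $V\asymp N$ for smaller $N$. Theorem 2 thus gives the following sample complexities for small $\epsilon$.

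| Envelope $R(n)$ | Order of $N^*(R,\epsilon,\alpha)$ |
|---|---|
| $\exp(-n^\beta)$, $0<\beta\le1$ | $\epsilon^{-2}L^{1/\beta}\big(1+L/\log(1/\epsilon)\big)$ |
| $(1+n)^{-\beta}$, $\beta>1$ | $\epsilon^{-2}\alpha^{-1/\beta}$ |
| $(1+n)^{-\beta}$, $0<\beta<1$ | $(\alpha\epsilon^2)^{-1/\beta}$ |

Chebyshev's inequality has the optimal order only in the last row.

## 3 Statistical applications

We describe two consequences for MCMC. In both, the available information is that $\gamma_f\ge\gamma$, where $\gamma\le1/2$. We continue to write $L=\log(1/\alpha)$, with $\alpha\le1/16$.

### 3.1 Confidence intervals

A normal approximation with effective sample size $N_{\rm eff}=\gamma N$ suggests an interval of half-width of order $\sqrt{L/N_{\rm eff}}$. By Theorem 2 and equation (13) below, the shortest fixed-width interval that is valid over the whole class has half-width of order
$$
\min\Big\{1,\ \sqrt{\frac L{N_{\rm eff}}}+\frac{L}{\sqrt{N_{\rm eff}\log(e+N_{\rm eff}/L^2)}}\Big\}.
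$$
The normal width therefore has the correct order when $\alpha\ge N_{\rm eff}^{-A}$ for a fixed $A$. When $\log N_{\rm eff}\ll L\ll N_{\rm eff}$, it is too short by an unbounded factor, however the interval is centered.

### 3.2 One run versus several

Suppose that we can draw $\lceil8L\rceil$ independent stationary runs, each of length $\lceil8/(\gamma\epsilon^2)\rceil$. By Chebyshev's inequality, each run has error above $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median of the run averages has error above $\epsilon$ with probability at most $\alpha$. The total cost is of order $L/(\gamma\epsilon^2)$.

If $\gamma$ bounds the spectral gap of the whole chain, a single run achieves the same order [11]. If it bounds only $\gamma_f$, then (4) shows that a single run costs more by a factor of order $1+L/\log(1/\epsilon)$ in the worst case. Since the lower bound covers all estimators, this loss cannot be avoided by thinning, trimming, or taking a median of batch means.

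## 4 Proofs of main results

Both theorems use the following stability property, proved in Appendix A.

**Lemma 1.** *We have $\Psi(y+z)\le4\Psi(y)+2z$ for $y,z\ge0$. Moreover, $\tau(R,N,\alpha/A)\le4A\,\tau(R,N,\alpha)$ for $A\ge1$.*

### 4.1 Proof of Theorem 1

Write $\tau=\tau(R,N,\alpha)$, $g=f-\mu$ and $g_s=P^sg$. For a function $h$, let $\langle h\rangle=N^{-1}\sum_{t=1}^Nh(X_t)$. By Lemma 1, it suffices to prove that
$$
\mathbb P\big[|\langle g\rangle|>C\sqrt{\tau/N}\big]\le C\alpha .
$$

We have $|g_s|\le1$, and reversibility gives $\mathbb E_\pi[g_s^2]=R_f(2s)\le R(s)$. It also gives
$$
\mathbb E\big[\langle g_s\rangle^2\big]\le\frac2N\sum_{n=0}^{N-1}R(n+2s)\le\frac{2\alpha V}N\qquad\text{whenever }R(s)\le\alpha. \tag{5}
$$
If $R(0)\le\alpha$, the claim follows from (5) and Chebyshev's inequality. We may therefore assume $R(0)>\alpha$, so that $\tau\ge V\ge1$.

Let $\rho$ be the power of two in $[2\tau,4\tau)$, and put $\epsilon=\sqrt{\rho/N}$. Since $|\langle g\rangle|\le1$, we may assume that $\epsilon$ is below a small universal constant. Let $\ell$ be the power of two in $[2\log(1/\epsilon),4\log(1/\epsilon))$. Then
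$$
R(0)\le\alpha e^\rho,\qquad R(\rho)\le\alpha,\qquad R(s)\le\alpha e^{\rho\ell/s}\quad(1\le s\le\rho). \tag{6}
$$
The first inequality holds because $U\le\rho$, and the second because $V<\rho\le N$. The third holds because $W\le\rho\ell$. Indeed, $W>\rho\ell$ would imply $\Psi(W)>\rho\ell/\log(e+\epsilon^{-2})\ge\rho/2\ge\tau$.

We work with the scales $\mathcal S=\{0,1,2,4,\dots,\rho\}$ and the empirical energies
$$
A_s:=\langle g_s^2\rangle .
$$
The expectations of these energies are log-convex in $s$. The first of two auxiliary lemmas shows that a consequence of log-convexity holds approximately along the trajectory itself.

**Lemma 2 (Pathwise log-convexity).** *With probability at least $1-2\alpha$,*
$$
A_s\le\sqrt{A_{2s}}+e^{-\ell/8}\qquad\text{for all }s\in\mathcal S\setminus\{0\}. \tag{7}
$$

The second is a Bernstein-type bound that remains valid after conditioning on any one state of the trajectory.

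**Lemma 3.** *Let $|h|\le1$, let $m\ge1$ be an integer, and let $a>0$ and $u\ge1$. For every $t_0\in\{1,\dots,N\}$,*
$$
\mathbb P\Big[\langle h^2\rangle\le a\ \text{ and }\ |\langle h-P^mh\rangle|>3\sqrt{\frac{amu}N}+\frac{8mu}N\ \Big|\ X_{t_0}\Big]\le4e^{-u}.
$$

We prove these lemmas in Sections 4.1.1 and 4.1.2. The remaining argument assigns a level $k$ to the trajectory. Level $k$ has probability at most $\alpha e^{6k}$, and on it the energies decay on the time scale $\rho/k$. This decay makes a large error unlikely enough to offset the factor $e^{6k}$.

**Defining the levels.** Put $K=\max\{\rho,\ell\}$. Throughout, $k$ ranges over powers of two. For $1\le k\le K$, let
$$
s_k=\rho\min\{1,\ell/k\}\in\mathcal S\setminus\{0\}.
$$
For $1\le k\le2K$, define
$$
Y_k=\begin{cases}e^kA_{s_k}&\text{if }k\le\rho,\\ e^k\sum_{s\in\mathcal S}A_s&\text{if }k>\rho.\end{cases}
$$
By (6), $R(s_k)\le\alpha e^k$. For $k>\rho$ we also have $|\mathcal S|R(0)\le(\rho+1)\alpha e^\rho\le\alpha e^{2k}$. In both cases,
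$$
\mathbb E[Y_k]\le\alpha e^{3k}. \tag{8}
$$

**Decay of the energies.** Fix $k\le K$. For $s\in\mathcal S$ with $s\le s_k$, write $\bar s=\max\{s,1\}$ and $x_s=k\bar s/\rho$. Note that $x_s\le\min\{k,\ell\}$. We claim that (7) and $Y_k\le1$ together imply
$$
A_s\le4e^{-x_s/8}\qquad\text{for all }s\in\mathcal S\text{ with }s\le s_k. \tag{9}
$$
If $k>\rho$, this follows from $A_s\le e^{-k}$. If $k\le\rho$, it holds at $s=s_k$ for the same reason. It then passes from $2s$ to $s\ge1$, because (7) gives
$$
A_s\le2e^{-x_s/8}+e^{-\ell/8}\le3e^{-x_s/8}.
$$
Finally, it holds at $s=0$ because $A_0\le1$ and $x_0\le1$.

**Deviations at a given level.** We use the telescoping identity
$$
g-g_{s_k}=\sum_{s\in\mathcal S,\ s<s_k}\big(g_s-P^{\bar s}g_s\big).
$$
Apply Lemma 3 to each summand, with
$$
h=g_s,\qquad m=\bar s,\qquad a=4e^{-x_s/8},\qquad u=7k\big(x_s^{1/2}+x_s^{-1/2}\big).
$$
Then $mu/N=7\epsilon^2(x_s^{3/2}+x_s^{1/2})$. The numbers $x_s$ have the form $2^j$ with $j\in\mathbb Z$, are at most $\ell$, and take each value at most twice. The deviation thresholds therefore sum to at most
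$$
C\epsilon\sum_{j\in\mathbb Z}e^{-2^j/16}\big(2^{3j/4}+2^{j/4}\big)+C\epsilon^2\ell^{3/2}\le C_1\epsilon,
$$
where $C_1$ is universal. The failure probabilities sum to at most $Ce^{-7k}$.

Let $D_k$ be the event that (9) holds and $|\langle g-g_{s_k}\rangle|>C_1\epsilon$. We have shown that $\mathbb P[D_k\mid X_t]\le Ce^{-7k}$ for each $t\le N$. Now $Y_{2k}=\langle\varphi\rangle$ for a nonnegative function $\varphi$. Consequently, by (8),
$$
\mathbb P\big[D_k\cap\{Y_{2k}>1\}\big]\le\frac1N\sum_{t=1}^N\mathbb E\big[\varphi(X_t)\mathbf 1_{D_k}\big]\le Ce^{-7k}\,\mathbb E[Y_{2k}]\le C\alpha e^{-k}. \tag{10}
$$

**Combining the levels.** By Lemma 2, (5) and (8), outside an event of probability $(3+e^3)\alpha$ we have (7), $|\langle g_\rho\rangle|\le\epsilon$ and $Y_1\le1$. Suppose that these hold and that $|\langle g\rangle|>(C_1+1)\epsilon$.

Then $A_0>\epsilon^2\ge e^{-\ell}$, so $Y_{2K}>1$. Hence there is $k\le K$ with $Y_k\le1<Y_{2k}$, and (9) holds for this $k$. If $k\ge\ell$, then $|\langle g_{s_k}\rangle|\le\sqrt{A_{s_k}}\le e^{-\ell/2}\le\epsilon$. If $k<\ell$, then $s_k=\rho$, and again $|\langle g_{s_k}\rangle|\le\epsilon$. In either case $D_k\cap\{Y_{2k}>1\}$ occurs.

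Summing (10) over $k$ gives $\mathbb P[|\langle g\rangle|>(C_1+1)\epsilon]\le C\alpha$. Since $\epsilon\le2\sqrt{\tau/N}$, the theorem follows. ∎

#### 4.1.1 Proof of Lemma 2

Fix $s\in\mathcal S\setminus\{0\}$, and define
$$
F=\sum_{t=1}^Ng(X_t)\big[g_s(X_{t+s})-g_{2s}(X_t)\big],\qquad B=\sum_{t=1}^Ng_s(X_{t+s})\big[g(X_t)-g_s(X_{t+s})\big].
$$
The cross terms cancel in $F-B$. Shifting the time index in the sum of $g_s^2$ changes that sum by at most $s$, so
$$
A_s\le\langle g\,g_{2s}\rangle+\frac{|F|+|B|+s}N\le\sqrt{A_{2s}}+\frac{|F|+|B|+s}N. \tag{11}
$$

Along each residue class modulo $s$, the summands of $F$ are martingale differences. By stationarity and reversibility, the same is true of the summands of $B$ in reversed time. Each class has at most $2N/s$ terms. For $p\ge2$, each term has $L^p$ norm at most $2\|g_s\|_p\le2R(s)^{1/p}$.

For martingale differences $d_i$ and $p\ge2$, Rio's inequality [21] states that $\|\sum_id_i\|_p^2\le(p-1)\sum_i\|d_i\|_p^2$. Applying it to each class and summing gives
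$$
\max\{\|F\|_p,\|B\|_p\}\le3\sqrt{psN}\,R(s)^{1/p}.
$$
Take $p=2\rho\ell/s$. By Markov's inequality and (6), each of $|F|$ and $|B|$ exceeds $3e\sqrt{2\rho\ell N}$ with probability at most $R(s)e^{-p}\le\alpha e^{-\rho\ell/s}$. Over both variables and all $s$, these probabilities sum to at most $2\alpha$.

Outside these events, the last term in (11) is at most $6e\sqrt{2\ell}\,\epsilon+\epsilon^2$. Since $\ell<4\log(1/\epsilon)$ and $\epsilon$ is small, this is at most $\sqrt\epsilon\le e^{-\ell/8}$. ∎

#### 4.1.2 Proof of Lemma 3

Given $X_{t_0}$, each of the sequences $(X_{t_0},\dots,X_N)$ and $(X_{t_0-1},\dots,X_1)$ is a Markov chain with transition matrix $P$. Let $Z_1,\dots,Z_n$ be either one, and put $d_t=h(Z_t)-P^mh(Z_{t-m})$ for $m<t\le n$. Then $\sum_{t\le n}(h-P^mh)(Z_t)$ differs from $\sum_{t>m}d_t$ by at most $2m$.

Fix $\theta\in(0,1/2]$. We use the inequality $e^{y-y^2}\le1+y$ for $y\ge-1/2$, as in [3]. It shows that $\exp\{\theta d_t-\theta^2h(Z_t)^2\}$ has conditional mean at most one given $Z_1,\dots,Z_{t-m}$. Multiplying along each residue class modulo $m$ and applying Jensen's inequality across the classes, we obtain
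$$
\mathbb E\exp\Big\{\frac1m\sum_{t>m}\big(\theta d_t-\theta^2h(Z_t)^2\big)\Big\}\le1 .
$$
Thus $\sum_{t>m}d_t\le\theta\sum_th(Z_t)^2+mu/\theta$ with probability at least $1-e^{-u}$.

Apply this to both sequences and to both $h$ and $-h$. With conditional probability at least $1-4e^{-u}$,
$$
N|\langle h-P^mh\rangle|\le4m+\theta N\langle h^2\rangle+2mu/\theta .
$$
The choice $\theta=\min\{1/2,\sqrt{mu/(Na)}\}$ proves the lemma. ∎

### 4.2 Proof of Theorem 2

The upper bound follows from Theorem 1 and the trivial bound $\epsilon^*\le1$. For the lower bound we use a two-point argument, in which a pair of examples is placed in a small part of a larger state space. Write $\epsilon^*=\epsilon^*(R,N,\alpha)$.

**Lemma 4.** *Let $(P_i,f_i)$, $i=0,1$, be reversible pairs on a common state space, with means $\mu_i$. Let $w\in(0,1]$ satisfy $w|R_{f_i}(n)|\le R(n)$ for all $n$ and both $i$. Suppose that the law of $(X_t,f_i(X_t))_{t\le N}$ under $P_i$ dominates $\beta Q_i$, where $Q_0,Q_1$ are probability measures with $\mathrm{KL}(Q_1\|Q_0)\le D$. If $w\beta e^{-D}>8\alpha$, then $\epsilon^*\ge|\mu_1-\mu_0|/2$.*

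The next lemma supplies the hidden trap.

**Lemma 5 (Hidden trap).** *Let $\lambda\in(0,1)$, $s\ge\max\{4,1/(1-\lambda)\}$ and $\eta\in(0,1]$. There are an integer $r\ge1$ and a distribution $\nu$ on $\{0,\dots,r\}$ with*
$$
\nu_0\ge\lambda^{36s\log(1+1/\eta)},\qquad \min_i\nu_i\ge\frac{\eta\,\nu_0}{s(1-\lambda)},
$$
*such that for each $p\in(0,1)$ there is a pair $(P,f)$ on the states $(z,i)\in\{0,1\}\times\{0,\dots,r\}$ with the following properties.*

*(a) The chain is irreducible, aperiodic and reversible with respect to $\mathrm{Bern}(p)\otimes\nu$. Moreover, $\lambda_f\le\lambda$ and $\mu=1/2+p/4$.*

*(b) We have $f(z,0)=1/2+z/4$.*

*(c) From $(z,0)$, the chain moves to $(z,1)$ with probability $\eta/s$, redraws $z$ from $\mathrm{Bern}(p)$ with probability $1/s$, and otherwise stays put.*

We prove these lemmas in Sections 4.2.1 and 4.2.2. Put $\alpha'=16\alpha\le1$, and for the rest of this proof evaluate $U,V,W$ at level $\alpha'$. By Lemma 1, it suffices to show that $(\epsilon^*)^2\gtrsim\min\{1,y/N\}$ for each $y\in\{U,V,\Psi(W)\}$.

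**A basic example.** An *$(s,p)$-bit* is the chain on $\{0,1\}$ that, at each step, redraws its state from $\mathrm{Bern}(p)$ with probability $1/s$. Its autocovariance is at most $(1-1/s)^n$. A trajectory of length $N$ uses $1+(N-1)/s$ draws on average, and the drawing times do not depend on $p$. For $1\le s\le N$, the divergence of the trajectory law at $p=1/2+\delta$ from that at $p=1/2$ is therefore at most $8\delta^2N/s$.

Suppose that $k\ge0$, $\alpha'e^k\le w\le1$ and $s\in[1,\infty]$, and that $w(1-1/s)^n\le R(n)$ for all $n$. We claim that
$$
(\epsilon^*)^2\gtrsim\min\{1,s(k+1)/N\}. \tag{12}
$$
Replacing $s$ by $\min\{s,N\}$, we may assume $s\le N$. Apply Lemma 4 to the two bits above, with $f(z)=z$, $\beta=1$ and $\delta^2=\min\{1,s(k+1)/N\}/16$. We may take $D=(k+1)/2$, and $we^{-D}\ge16e^{-1/2}\alpha>8\alpha$. This proves (12).

We also need a geometric sequence lying below the envelope. By the Cauchy–Schwarz inequality, $R$ is log-convex. If $n\ge1$ and $R(n)>0$, define the *tangent at $n$* by
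$$
\lambda=R(n)/R(n-1),\qquad w=R(n)\lambda^{-n}.
$$
Then $w\lambda^j\le R(j)$ for all $j\ge0$. In particular, $w\le1$.

**The term $U$.** If $R(0)\ge\alpha'$, apply (12) with $s=1$, $w=R(0)$ and $k=U$. This gives $(\epsilon^*)^2\gtrsim\min\{1,(U+1)/N\}$. Otherwise $U=0$.

**The term $V$.** Let $T$ be the number of integers $0\le n<N$ with $R(n)\ge\alpha'$. Then $V=T+V_1$, where $V_1=\sum_{n=T}^{N-1}R(n)/\alpha'$.

We first show that $(\epsilon^*)^2\gtrsim T/N$. The case $T=1$ was just covered. If $T\ge2$, take the tangent at $n=T-1$ and apply (12) with $s=1/(1-\lambda)$ and $k=n\log(1/\lambda)$. Since $s(k+1)\ge n$, the claim follows.

Now suppose that $V_1>0$. The measure $\sigma'(d\lambda)=\lambda^T\sigma(d\lambda)/\alpha'$ has mass $R(T)/\alpha'<1$. Let $s(\lambda)$ be the largest power of two not exceeding $\min\{N,1/(1-\lambda)\}$, and put $a_s=\sigma'\{\lambda:s(\lambda)=s\}^{1/2}$. Then
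$$
\sum_sa_s^2\le1,\qquad \alpha'\sum_sa_s^2(1-1/s)^n\le R(n),\qquad S:=\sum_sa_s^2s\ge V_1/2 .
$$
Discard the scales $s<S/2$, which contribute at most $S/2$ to $S$. Since $a_s\le\sqrt{S/s}$, the remaining amplitudes sum to at most $5$.

Run independent $(s,p_s)$-bits $z_s$ at the remaining scales, and let $f=\frac15\sum_sa_sz_s\in[0,1]$. Compare $p_s=1/2$ with $p_s=1/2+\delta_s$, where
$$
\delta_s=\frac{a_ss}{4\sqrt{NS}}\le\frac14 .
$$
The divergence is at most $\sum_s8\delta_s^2N/s\le1/2$, and the means differ by at least $\sqrt{S/N}/40$. Lemma 4 with $w=\alpha'$ and $\beta=1$ gives $(\epsilon^*)^2\gtrsim V_1/N$.

**The term $\Psi(W)$.** Suppose that $W>0$. Let $n$ attain the maximum defining $W$, and let $(\lambda,w)$ be the tangent at $n$. Set
$$
k=\min\Big\{\log\frac{R(n)}{\alpha'},\frac Nn\Big\},\qquad \ell=\log\Big(e+\frac N{nk}\Big),\qquad s=\frac n{400\,\ell}.
$$
Then $sk\le N$ and $400\,sk=\Psi(\min\{W,N\})\ge\min\{\Psi(W),N/2\}$. It thus suffices to prove that $(\epsilon^*)^2\gtrsim sk/N$.

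If $s<4$, this follows from the bound for $U$, since $k\le U$. If $s<1/(1-\lambda)$, it follows from (12) at scale $1/(1-\lambda)$, since $w\ge\alpha'e^k$.

In the remaining case, apply Lemma 5 with $\eta=sk/(4N)$. We have
$$
\log(1+1/\eta)\le\log1600+\log\ell+\ell\le10\,\ell,
$$
so $\nu_0\ge\lambda^n$. The probability that the second coordinate equals zero at all $N$ times does not depend on $p$, and it equals
$$
\beta:=\nu_0(1-\eta/s)^{N-1}\ge\lambda^ne^{-k/2}.
$$
Conditional on this event, the first coordinate is an $(s-\eta,p)$-bit, and the observed value of $f$ is $1/2+z/4$.

Let $Q_0$ and $Q_1$ be the conditional laws of the observations for $p=1/2$ and $p=1/2+\delta$, where $\delta^2=sk/(32N)$. Their divergence is at most $16\delta^2N/s=k/2=:D$. Both pairs satisfy $w|R_f(j)|\le w\lambda^j\le R(j)$, and
$$
w\beta e^{-D}\ge R(n)e^{-k}\ge\alpha'>8\alpha .
$$
Their means differ by $\delta/4$, so Lemma 4 gives $(\epsilon^*)^2\gtrsim sk/N$. ∎

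#### 4.2.1 Proof of Lemma 4

Let $\pi_i$ be the stationary distribution of $P_i$. If $w<1$, add an absorbing state $o$ with $f_i(o)=\mu_i$. Put $\pi_i'=w\pi_i+(1-w)\delta_o$. Define a new chain that draws its next state from $\pi_i'$ with probability $1/(2N)$ and otherwise follows $P_i$.

The new chain is irreducible, aperiodic and reversible with respect to $\pi_i'$. The mean of $f_i$ is still $\mu_i$, and its autocovariance is $w(1-\frac1{2N})^nR_{f_i}(n)$. The new pair therefore belongs to $\mathcal M(R)$. With probability at least $w/2$, the chain starts in the original state space and makes no draw from $\pi_i'$ during the run. Hence the law of the observations dominates $(w\beta/2)Q_i$.

The Bretagnolle–Huber inequality [22, Lemma 2.6] gives $Q_0(E)+Q_1(E^c)\ge e^{-D}/2$ for every event $E$. Given an estimator $\tilde\mu$ and $\epsilon<|\mu_1-\mu_0|/2$, take $E=\{|\tilde\mu-\mu_0|>\epsilon\}$. On $E^c$ we have $|\tilde\mu-\mu_1|>\epsilon$. The two error probabilities thus sum to at least $w\beta e^{-D}/4>2\alpha$. ∎

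#### 4.2.2 Proof of Lemma 5

**The chain.** Put
$$
\gamma=1-\lambda,\qquad\theta=\frac\gamma{1-\lambda/2},\qquad b=\frac{\lambda^2}{16},\qquad H=s\log(1+1/\eta),\qquad r=\lceil2\theta H\rceil .
$$
Then $\gamma\le\theta\le\min\{1,2\gamma\}$ and $\theta s\ge1$. It follows that $r\le4\theta H$.

Define a substochastic matrix $G$ on $\{0,\dots,r\}$ by
$$
G(0,0)=1-\frac{1+\eta}s,\qquad G(0,1)=\frac\eta s,
$$
and, for $1\le i\le r$,
$$
G(i,i-1)=\theta b,\qquad G(i,i)=1-\theta,\qquad G(i,i+1)=\theta(1-b).
$$
The last entry is omitted when $i=r$, and all other entries are zero. The missing mass is $1/s$ in row $0$ and $\theta(1-b)$ in row $r$.

From $(z,i)$, the chain moves to $(z,j)$ with probability $G(i,j)$. With the missing probability, it keeps $i$ and redraws $z$ from $\mathrm{Bern}(p)$. This gives (c). The chain is irreducible, aperiodic and reversible with respect to $\mathrm{Bern}(p)\otimes\nu$, where
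$$
\frac{\nu_i}{\nu_0}=\frac\eta{s\theta b}\Big(\frac{1-b}b\Big)^{i-1}\qquad(1\le i\le r).
$$
These ratios lie between $\eta/(s\gamma)$ and $b^{-i}$. Since $\eta/(s\gamma)\le1$, this gives the bound on $\min_i\nu_i$. It also gives $1/\nu_0\le(2/b)^r$. Using $\gamma\le\log(1/\lambda)$, we obtain
$$
\log\frac1{\nu_0}\le4\theta H\Big(\log32+2\log\frac1\lambda\Big)\le36H\log\frac1\lambda .
$$

**The spectrum.** The transition matrix maps the function $(z,i)\mapsto(z-p)v_i$ to $(z,i)\mapsto(z-p)(Gv)_i$. The matrix $G$ is self-adjoint on $\ell^2(\nu)$. Its symmetrization is tridiagonal, with nonnegative diagonal and off-diagonal entries at most $\sqrt b=\lambda/4$. All its eigenvalues are therefore at least $-\lambda/2$.

Let $G'$ be obtained by deleting row and column $0$. Its eigenvalues are at most $1-\theta+\theta\lambda/2=\lambda$. By Cauchy interlacing, every eigenvalue of $G$ other than the Perron eigenvalue $\Lambda$ lies in $[-\lambda,\lambda]$.

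**The Perron vector.** Let $q>0$ satisfy $qG=\Lambda q$, and put $q_+=\sum_{i\ge1}q_i$. We claim that $q_+\ge q_0$. Set $\Lambda_0=1-1/(2s)$. Summing the coordinates of the eigenvector equation gives
$$
(1-\Lambda)(q_0+q_+)\ge q_0/s,
$$
which proves the claim if $\Lambda\ge\Lambda_0$.

Suppose instead that $\Lambda<\Lambda_0$. The row vector $q'=(q_1,\dots,q_r)$ satisfies $\Lambda q'=(\eta q_0/s)e_1+q'G'$, where $e_1$ is the first unit row vector. Let $\zeta$ be the exit time from $\{1,\dots,r\}$ of the walk started at $1$ that steps left with probability $\theta b$ and right with probability $\theta(1-b)$. The entries of $e_1(G')^j$ sum to $\mathbb P[\zeta>j]$. Iterating the equation and using nonnegativity gives
$$
q_+\ge\frac{\eta q_0}s\sum_{j\ge0}\Lambda_0^{-j-1}\,\mathbb P[\zeta>j]=2\eta q_0\,\mathbb E\big[\Lambda_0^{-\zeta}-1\big].
$$

With probability at least $1-b/(1-b)\ge1/2$, the walk exits on the right, which takes at least $r$ jumps. The waiting times have mean $1/\theta$ and are independent of the jump directions. Conditional on exiting on the right, $\zeta$ therefore has mean at least $r/\theta\ge2H$. By Jensen's inequality,
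$$
\mathbb E\big[\Lambda_0^{-\zeta}-1\big]\ge\tfrac12\big(e^{H/s}-1\big)=\frac1{2\eta}.
$$
Thus $q_+\ge q_0$ in this case too.

**The function.** Let $v_0=1$, and let $v_i=-q_0/q_+\in[-1,0)$ for $i\ge1$. Then $\sum_iq_iv_i=0$, so $v$ is a combination of eigenvectors of $G$ with eigenvalues in $[-\lambda,\lambda]$. The function
$$
f(z,i)=\frac12+\frac p4+\frac{(z-p)v_i}4
$$
takes values in $[0,1]$ and satisfies (a) and (b). ∎

### 4.3 Proofs of Corollaries 1 and 2

Let $R(n)=(1-\gamma)^n$ with $\gamma\le1/2$, and let $L=\log(1/\alpha)\ge\log16$. Since $e^{-2\gamma n}\le R(n)\le e^{-\gamma n}$, we have
$$
U=L,\qquad V\asymp\min\{N,L/\gamma\},\qquad W\le L^2/(4\gamma).
$$
If $N\ge L/\gamma$, the choice $n=\lfloor L/(4\gamma)\rfloor$ also gives $W\gtrsim L^2/\gamma$. In that case,
$$
\tau(R,N,\alpha)\asymp\frac L\gamma+\frac{L^2}{\gamma\log(e+\gamma N/L^2)}. \tag{13}
$$
If $N<L/\gamma$, then $\tau\gtrsim N$.

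Writing $y=\gamma N/L^2$, the right side of (13) divided by $N$ is $L/(\gamma N)+1/(y\log(e+y))$. Moreover, $y\log(e+y)\gtrsim\epsilon^{-2}$ is equivalent to $y\gtrsim\epsilon^{-2}/\log(e/\epsilon)$. Theorem 2 now gives (4).

For (3), take $\gamma=\min\{\gamma_f,1/2\}$, and let $L$ be a small constant times the minimum in the exponent. If $L<\log16$, the bound is trivial. Otherwise the same calculation and Theorem 1 show that the error exceeds $\epsilon$ with probability at most $e^{-L}$.

For Corollary 2, we have $|R_f(n)|\le R(n)+\Delta$. Theorem 1 applies to this sequence because it is nonincreasing. Since $\log_+(x+y)\le\log_+x+y$, adding $\Delta$ increases each of $U,V,W$ by at most $N\Delta/\alpha$. By Lemma 1, the new value of $\tau$ is at most $4\tau(R,N,\alpha)+4N\Delta/\alpha$, which proves the claim. ∎

### 4.4 Proof of Proposition 1

Put $m=M/52\ge2$, and apply Lemma 5 with $\lambda=1-\gamma$, $s=m/\gamma$, $\eta=1$ and $p=1/2$. Since $\log(1/\lambda)\le2\gamma$, we have $\nu_0\ge e^{-50m}$, and hence
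$$
\pi_{\min}\ge\frac{\nu_0}{2m}\ge e^{-M}.
$$
At the state $(1,0)$ we have $f-\mu=1/8$. The chain starts there and remains there for all $N$ observations with probability at least
$$
\pi_{\min}(1-2/s)^N\ge\exp\{-M-4\gamma N/m\}.
$$
Substituting $m=M/52$ completes the proof. ∎

## 5 Discussion

For reversible chains, a bound on the autocovariances of one bounded function controls the tails of its empirical mean, and formula (2) gives the full extent of that control. An $f$-spectral gap yields Gaussian-order confidence intervals as long as the failure probability is polynomial in the effective sample size. Beyond that range it is strictly weaker than a global spectral gap, because slow behavior can cancel out of the spectrum of $f$.

Several questions remain. We have not optimized the constants, and numerical use of Theorem 1 would require doing so. The theorem also takes the envelope as given and does not estimate it from data. Our lower bound is a worst case over all pairs below an envelope, so a particular chain may do much better, and it would be useful to find checkable conditions on a sampler that exclude hidden traps. Finally, the change of measure that handles nonstationary starts need not be sharp. We leave open the optimal joint dependence on the envelope and the initial distribution.

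## Appendix A: Proof of Lemma 1

The function $\Psi$ is increasing and satisfies $\Psi(y)\le y$. Since $(e+x/2)^2\ge e+x$ for $x\ge0$, it also satisfies $\Psi(2y)\le4\Psi(y)$. Hence
$$
\Psi(y+z)\le\max\{\Psi(2y),\Psi(2z)\}\le4\Psi(y)+2z .
$$

Let $U',V',W'$ be the quantities of Definition 3 at level $\alpha/A$. Clearly $V'\le AV$. For $x\ge0$, we have $\log_+(Ax)\le\log_+x+A\min\{1,x\}$. Since $R$ is nonincreasing, we also have $n\min\{1,R(n)/\alpha\}\le V$ for $n\le N$. It follows that $U'\le U+AV$ and $W'\le W+AV$. Therefore
$$
\tau(R,N,\alpha/A)\le U+4AV+4\Psi(W)\le4A\,\tau(R,N,\alpha).
$$
This proves the lemma. ∎
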